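# What the Shape of a Relatedness Curve Costs: Conditional Lower Bounds for Dimensionless Spectral Retrieval

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bast and Majumdar proposed to judge whether two terms are related by the shape of their curve of relatedness scores. For m terms and r dimensions, their algorithms TN and TS take O(rm²) operations. We show that this is optimal up to subpolynomial factors, for r ≤ m^κ and every fixed 0 < κ ≤ 1, unless satisfiability of CNF formulas of unrestricted width can be decided exponentially faster than by exhaustive search. Under the stronger assumption that formulas with n variables and o(n²/log² n) clauses are already that hard, we prove the same for shape tests in general: telling any two fixed shapes apart needs this much time, unless they end on opposite sides of zero. In that case ordinary latent semantic indexing tells them apart. Finally, we give a faster randomized algorithm for smooth curves. For smoothness at least m^(−λ), with λ > 0 and κ − 0.32 ≤ λ ≤ κ, it takes time m^(2+λ+o(1)), which matches the conditional lower bound.

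**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models

**General Terms:** Algorithms, Theory

**Keywords:** Latent Semantic Indexing, Curve of Relatedness Scores, Fine-Grained Complexity

## 1. INTRODUCTION

Latent semantic indexing (LSI) [7] represents terms by their coordinates in the leading singular vectors of a term-document matrix. Every choice of dimension then gives each pair of terms a score. Bast and Majumdar [5] plotted this score against the dimension and argued that relatedness shows in the shape of the plot. Their algorithm TN checks whether the curve stays positive, and their algorithm TS checks whether it is smooth. Such curves have since been used to find paraphrases [8].

Both algorithms trace all m² curves through all r dimensions. Section 4.3 of [5] regards this cost as comparable to that of LSI, and suggests skipping pairs that never co-occur. But the m² scores at one fixed dimension form a single matrix product. They can be computed in time O(m²r^0.38), and in time m^(2+o(1)) when r ≤ m^0.32 [13]. It is natural to ask for a similar saving for TN and TS, or for some other test of shape that admits one.

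In this paper we show that either improvement would give a new algorithm for satisfiability. Theorem 1 treats TN and TS. Theorem 2 treats every test that separates two fixed shapes, with the one exception that LSI already handles. Both theorems hold when the singular vectors are supplied for free and all terms co-occur. For κ = 1 the bound is cubic, although the input has only quadratic size. Theorem 3 shows what can be saved: a curve can be approximated at a cost governed by the reciprocal of its smoothness, the very quantity that TS measures.

The assumptions need care. The exponential time hypothesis, its strong form for bounded clause width, and the all-pairs shortest paths hypothesis were refuted in 2026 (see [2] [10]). We use none of them. Consider CNF formulas with n variables and C clauses of arbitrary width, and allow randomized algorithms.

- **(H1)** For no δ > 0 can satisfiability be decided in time 2^((1−δ)n) poly(n, C).
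- **(H2)** The same holds for formulas with at most C(n) clauses, for some C(n) = o(n²/log² n).

Kundu et al. [9] list (H1) among the hypotheses not known to be ruled out. Assumption (H2) is stronger. Linearly many clauses can now be handled in subexponential time [15], but we know of no exponential saving for, say, n^(3/2) clauses. We state our theorems as reductions, so their validity does not depend on either assumption.

The closest earlier results are the conditional lower bounds for inner product search by Ahle et al. [1] and for document similarity by Alman and Yu [3]. They give m^(2−o(1)) for finding one pair among m vectors, which in our setting is only the size of the output. We borrow the splitting of variables into groups from [14] [11], the use of Chebyshev polynomials to create a gap from [1], isolation from [12], and dyadic sketches from [6]. What is new is the planting of these computations in the singular vectors of a collection without polynomial loss, the classification of all pairs of shapes, and the matching trade-off with smoothness.

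## 2. CURVES, SHAPES AND TESTS

Let A be a term-document matrix with m rows. Normalize the rows to length 1, and let r be the number of singular values that are at least 1. Let U = (u_il) be the m × r matrix of the corresponding left singular vectors, in descending order. In all our constructions r is also the rank of A.

DEFINITION 1. *The* curve *of terms i and j, and its* variation, *are*

$$c_{ij}(t)=\sum_{l\le t}u_{il}u_{jl}\quad(t=0,\dots,r),\qquad V_{ij}=\sum_{l\le r}|u_{il}u_{jl}|.$$

*We interpolate the curve linearly. Its* smoothness *is s_ij = (max c_ij − min c_ij)/V_ij, or 0 if V_ij = 0.*

The extremes include the starting value 0, so monotone curves have smoothness 1, as in [5].

TN accepts a pair if c_ij is positive on [1, r]. TS with threshold s accepts it if s_ij ≥ s. To compute TN *with tolerance ε* means to answer correctly for all pairs whose minimum on [1, r] exceeds εV_ij in absolute value. For TS it means to answer correctly whenever |s_ij − s| > ε.

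According to [5], neither the height of a curve nor the dimension at which it peaks should matter. The next definition removes both.

DEFINITION 2. *A* shape *is a continuous piecewise linear function f on [0, 1] with f(0) = 0 and ‖f‖ = 1, where ‖·‖ is the maximum norm. The shape of a nonzero curve c is c/‖c‖, with its domain rescaled to [0, 1]. We compare functions by the Fréchet distance*

$$\operatorname{dist}(f,g)=\inf_{\phi,\psi}\|f\circ\phi-g\circ\psi\|,$$

*where φ and ψ range over the continuous nondecreasing maps from [0, 1] onto the two domains. An algorithm* ε-separates *f from g if it accepts every pair whose shape is within ε of f, and rejects every pair whose shape is within ε of g.*

Nothing is required for the remaining pairs. We will use the following fact about a shape f and a number η < 1:

$$\operatorname{dist}(c,f)\le\eta\quad\Longrightarrow\quad \operatorname{dist}(c/\|c\|,f)\le2\eta.\tag{1}$$

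It holds because normalizing moves c by |1 − ‖c‖| ≤ η.

Algorithms run on a word RAM and may err with probability 1/3. They receive U in fixed-point form with ⌈10 log₂ m⌉ fractional bits, and may also receive A. Our upper bounds refer to the curves of the numbers supplied. Fixed shapes, thresholds and tolerances are rational.

## 3. COLLECTIONS WHOSE CURVES COMPUTE

We want the curve of a pair to search through many candidates, one after the other. The obstacle is that the columns of U must be orthogonal. The usual remedy is to multiply each column by its own column of a Hadamard matrix. This multiplies the number of terms by about r and would destroy the lower bound. We first handle tables that are already orthogonal, and then show how to obtain orthogonality cheaply.

### 3.1 From sign tables to collections

LEMMA 1. *Let k be a positive multiple of 8 and let N ≥ 6k. Let X and Y be N × k matrices with entries ±1, each having pairwise orthogonal columns that sum to zero. Let p ≥ 2 be an integer and P = (p² + 1)/(2p). In time O(Nk) one can construct a collection with m = 2N terms, 2k documents and integer term frequencies in [0, 4kp], such that*

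*(a) every two terms co-occur;*

*(b) the rank is r = k + 1, and after row normalization the nonzero singular values are distinct and larger than 1;*

*(c) the ith term of the first half and the jth term of the second half have the curve*

$$c(1+t)=\frac{P+W(t)}{mP},\qquad W(t)=\sum_{l\le t}X_{il}Y_{jl}\qquad(0\le t\le k).$$

PROOF. Put τ_l = 2k + 1 − l and S = Σ τ_l². Call l *left* if l ≡ 1, 4, 6 or 7 modulo 8, and *right* otherwise. The sets {1, 4, 6, 7} and {2, 3, 5, 8} have equal sums and equal sums of squares. Hence the left and the right indices each contribute S/2 to S.

Let X_l and Y_l denote columns. Put v_l = (pX_l; Y_l) for left l, and v_l = (X_l; pY_l) for right l. The documents are the 2k vectors τ_l(p**1** ± v_l).

A term of the first half occurs in both documents of every right index, and a term of the second half occurs in both documents of every left index. Every term occurs in at least one document of each index. This proves (a).

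Next,

$$AA^T=2Sp^2\,\mathbf 1\mathbf 1^T+2\sum_l\tau_l^2\,v_lv_l^T .$$

All diagonal entries equal S(3p² + 1), so row normalization only rescales the matrix. The vectors **1**, v_1, …, v_k are orthogonal, and |v_l|² = N(p² + 1). They are therefore eigenvectors, with the strictly decreasing eigenvalues 2Sp²m and mτ_l²(p² + 1), l = 1, …, k. Since τ_k > k and S ≤ 4k³, the smallest of these exceeds m/(12k) ≥ 1 after normalization. This proves (b).

For (c), the first singular vector contributes 1/m. The vector v_l contributes pX_il Y_jl/(N(p² + 1)) = X_il Y_jl/(mP). □

*Remark.* As p grows, P increases from 5/4 in steps smaller than 1/2. So P can be placed within 1/2 of any number that is at least 2. We will always have P = O(k), which gives term frequencies O(r²) and steps of size Ω(m⁻²). Rounding U changes a curve and its variation by O(m⁻⁹). The slack in the proofs below absorbs this error.

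### 3.2 From programs to sign tables

A *triple sum of length M* is a function

$$F(x,y,z)=\sum_{e=1}^M\alpha_e(x)\beta_e(y)\gamma_e(z),\qquad x,y\in[L],\ z\in[Z],$$

whose factors take the values ±1. Let L ≥ Z be a power of two, and let G be a Hadamard matrix of order L. Define the *mask* χ(x, y, z) = G_xz G_yz.

A *program* is a sequence of moves, each with a sign σ = ±1. For every (x, y) it defines a walk that starts at 0.

- A *unit move* is a single step σ.
- A *pass for z* consists of the M steps σχ(x, y, z)α_e(x)β_e(y)γ_e(z), for e = 1, …, M.

A pass thus adds σχF, and never strays more than M from its starting point. The program has *load J* if it has at most J unit moves and at most J passes for each z.

The next lemma says that the mask buys orthogonality at a price that does not depend on Z.

LEMMA 2. *Consider a program of load J with k steps, and let K be the power of two with 2JM < K ≤ 4JM. There are KL × k sign matrices X and Y, with rows indexed by [L] × [K], each having orthogonal columns that sum to zero, with the following property. For every h, the product of the lth entries of row (x, h) of X and row (y, h) of Y is the lth step of the walk of (x, y).*

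PROOF. Give the qth unit move the label (q, 0). Give the eth step of the qth pass for any z the label (q, e). There are at most J(M + 1) < K labels. Assign to them distinct nonconstant columns of the Sylvester–Hadamard matrix of order K. Write H_l for the column assigned to the label of step l.

For a unit move, put X_(x,h),l = H_l(h) and Y_(y,h),l = σH_l(h). For step e of a pass for z, put

$$X_{(x,h),l}=H_l(h)\,G_{xz}\,\alpha_e(x),\qquad Y_{(y,h),l}=\sigma\,H_l(h)\,G_{yz}\,\beta_e(y)\,\gamma_e(z).$$

The products are as claimed. Summation over h shows that all columns sum to zero, and that columns with different labels are orthogonal.

Two distinct columns with the same label have the same e and belong to different z and z′. Since α_e² = 1, their inner product in X is K Σ_x G_xz G_xz′ = 0. The same holds in Y. □

We call the terms (x, 1) of the first half and (y, 1) of the second half the *planted pair* of (x, y).

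### 3.3 From formulas to triple sums

Split the variables of a CNF formula into groups of sizes a, a and b, adding unused variables if 2a + b > n. Let x, y and z be assignments to the groups, so that L = 2^a and Z = 2^b.

For a clause, let α(x) = −1 if x satisfies it, and α(x) = 1 otherwise. Define β(y) and γ(z) likewise. Then

$$F_0=\sum_{\text{clauses}}\bigl(8-(1+\alpha)(1+\beta)(1+\gamma)\bigr)$$

is eight times the number of satisfied clauses. Written out, it is a triple sum of length 16C. We call z a *witness* for (x, y) if (x, y, z) satisfies the formula.

In our programs J and M, and hence K, will not depend on the split. We can therefore choose the split last.

LEMMA 3. *Fix 0 < δ ≤ κ ≤ 1. Let n be large and K ≤ 2^(κn/6). There is a split with b ≥ κn/6 − 4 such that Lemmas 1 and 2 apply to every program of load J whose number of steps is a positive multiple of 8. The resulting collection satisfies*

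$$r\le m^\kappa\qquad\text{and}\qquad m^2\le m^{2+\kappa-\delta}\le 2^{(1-\delta/3)n}K^{O(1)}.$$

PROOF. Put b = ⌊κa⌋ − log₂ K − 3, with a the least integer for which 2a + b ≥ n. Then b ≤ a and a ≥ n/3, which gives the bound on b. The number of steps satisfies

$$k\le JMZ+J<KZ\le L^\kappa/8.$$

Hence N = KL ≥ 6k and r = k + 1 ≤ m^κ.

By minimality, (2 + κ)a < n + log₂ K + 7. Since m = 2KL, we get m^(2+κ) ≤ 2^(n+10)K⁴. Now raise both sides to the power 1 − δ/(2 + κ), which is at most 1 − δ/3. □

Building the collection and reading an algorithm's output take time m² poly(K, n). If K > 2^(κn/6), exhaustive search already takes time poly(K, n). We may therefore assume the hypotheses of Lemma 3 from now on.

## 4. THE COST OF TN AND TS

THEOREM 1. *Fix 0 < δ ≤ κ ≤ 1 and 0 < s < 1. Suppose that TN, or TS with threshold s, can be computed in time O(m^(2+κ−δ)) on collections with r ≤ m^κ. Then CNF satisfiability can be decided in time 2^((1−δ/3)n) poly(n, C), contrary to (H1). It suffices that the algorithm works with tolerance 1/r on the collections of Lemma 1.*

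PROOF. Take F = F₀ and M = 16C. By repeating clauses we may assume that M ≥ 5/(1 − s).

For each z in turn, the program makes 4M positive passes, then 8M negative passes, then 4M positive passes. Thus J = 16M, K = O(C²) and k = 16M²Z.

Fix (x, y), let W be its walk, and let Φ = max_z F₀(x, y, z). In the block of z, the walk visits both 4MF₀ and −4MF₀ and returns to 0. The mask affects only the order of these two visits. Hence both max W and −min W lie in [4MΦ, 4MΦ + M].

If (x, y) has a witness, then Φ = M/2. Otherwise Φ ≤ M/2 − 1. Put Θ = 2M² − 2M. Then

$$\max W,\ -\min W\quad\begin{cases}\ge\Theta+2M&\text{if there is a witness,}\\ \le\Theta-M&\text{otherwise.}\end{cases}\tag{2}$$

In both cases |W| ≤ 3M².

*For TN,* choose P within 1/2 of Θ, so that P ≤ k. By Lemma 1(c), the minimum of the planted curve on [1, r], divided by its variation, is

$$\frac{P+\min W}{P+k}.$$

By (2), this is negative exactly when there is a witness. Its absolute value is at least (M − 1/2)/(2k) > 2/r.

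*For TS,* choose P within 1/2 of (sk − Θ)/(1 − s). For large n we have sZ ≥ 1, and so

$$3M^2<P\le sk/(1-s).$$

The planted curve is therefore nonnegative, and its smoothness minus s equals

$$\frac{P+\max W}{P+k}-s=\frac{\max W-\Theta+\xi}{P+k},\qquad|\xi|\le\tfrac12 .$$

By (2), this is positive exactly when there is a witness. Its absolute value is at least (1 − s)(M − 1/2)/k > 2/r.

In either case, the answers for the planted pairs reveal whether the formula is satisfiable. Lemma 3 bounds the time. □

By Lemma 1(a), skipping the pairs that never co-occur saves nothing on these collections.

## 5. THE COST OF EVERY OTHER SHAPE TEST

Theorem 1 uses curves that lie close to the decision threshold. One might hope that curves which look entirely different, such as a steady rise and a wide zigzag ending at zero, are cheaper to tell apart. The next theorem says that they are not.

THEOREM 2. *Let f and g be shapes, and fix 0 < δ ≤ κ ≤ 1 and 0 < ε < 1.*

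*(a) If f(1)g(1) < 0 and ε < min(|f(1)|, |g(1)|), then the sign of the LSI score at dimension r ε-separates f from g. This takes time O(m²r^0.38).*

*(b) If f(1)g(1) ≥ 0, and f can be ε-separated from g in time O(m^(2+κ−δ)) on the collections of Lemma 1 with r ≤ m^κ, then CNF satisfiability can be decided in time*

$$2^{(1-\delta/3)n+O(\sqrt C\log C)}\operatorname{poly}(n),$$

*contrary to (H2).*

Part (a) is immediate, since the Fréchet distance matches endpoints with endpoints. For (b) we build a curve that looks like f if a given bit of the witness is 0, and like g if it is 1. All other values of z must leave almost no trace. The next lemma provides for this.

LEMMA 4. *Fix 0 < η < 1 and let C ≥ 2. There are a triple sum F of length M and a positive integer D, with M, D ≤ 2^(O(√C log C)), such that F = D on satisfying assignments and |F| ≤ ηD on all others.*

PROOF. Let T_d be the Chebyshev polynomial of degree d = ⌈√(C/η)⌉. It is bounded by 1 in absolute value on [−1, 1], and T_d(1 + ξ) ≥ 1 + d²ξ for ξ ≥ 0. Its coefficients are integers whose absolute values sum to at most 3^d. With Q = 8(C − 1), put

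$$F=Q^d\,T_d(F_0/Q),\qquad D=Q^d\,T_d(8C/Q).$$

On satisfying assignments F = D ≥ Q^d/η. On all others 0 ≤ F₀ ≤ Q, so |F| ≤ Q^d. Expanding the powers of F₀ gives a triple sum of length at most (48C)^d, and D ≤ (24C)^d. □

PROOF OF THEOREM 2(b). We treat the case f(1), g(1) ≥ 0. If both are at most 0, use the program for −f and −g with all signs reversed. The initial step P in Lemma 1 will count only as an error term, so its sign does not matter.

*Step 1: a common backbone.* Put

$$f_0(t)=\frac{f(t)+\varepsilon t/4}{f(1)+\varepsilon/4},\qquad f_1(t)=\frac{g(t)+\varepsilon t/4}{g(1)+\varepsilon/4}.$$

Both functions run from 0 to 1. If a multiple of a curve by a positive number is within ε/8 of f₀, then another such multiple is within ε/4 + 5ε/32 < ε/2 of f. By (1), its shape is then within ε of f. The same holds for f₁ and g.

Each f_i is a monotone rise from 0 to 1 with finitely many closed *loops* inserted. To see this, let

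$$\nu(t)=\min\Bigl(1,\ \max_{t'\le t}f_i(t')\Bigr).$$

This function is continuous and nondecreasing, and it agrees with f_i at 0 and at 1. The set where it differs from f_i is a finite union of disjoint open intervals. On each of them ν is constant, and f_i equals that constant at both ends. The restriction of f_i to such an interval is a loop, and the constant is its *level*.

*Step 2: the program.* Let η be a small constant, to be fixed below, and take F, M and D from Lemma 4. Put R = ⌈M/η⌉ and E = RD. The program depends on two disjoint sets Z₀, Z₁ ⊆ [Z] and a sign σ.

It climbs from 0 to E by unit moves. For each loop of f_i, with level ν, it interrupts the climb at height ⌊Eν⌋, keeping the loops of f_i in their order. There it runs one *block* for each z ∈ Z_i.

To define the block, let 0, w₁, …, w_j, 0 be the corner values of the loop, measured from its level. The block consists of passes for z, chosen so that the number of passes with sign σ, minus the number with sign −σ, moves monotonically from each of

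$$0,\ \lfloor Rw_1\rfloor,\ \dots,\ \lfloor Rw_j\rfloor,\ 0$$

to the next. Every block returns exactly to its starting height, so errors do not accumulate from block to block.

Finally we append at most seven unit moves to make the number of steps divisible by 8. The load is O(E + R), so K = 2^(O(√C log C)). We apply Lemmas 1 and 2 with p = 2.

*Step 3: what the curve looks like.* Suppose that (x, y) has exactly one witness z in Z₀ ∪ Z₁, that z ∈ Z_i, and that σ = χ(x, y, z). Multiply the planted curve by mP/E. After its first step it equals (P + W)/E.

In a block of z, each pass moves this curve by exactly 1/R in the intended direction. The block therefore follows its loop up to an error of 1/R + M/E ≤ 2η.

In a block of any other z′, the net number of passes is O(R) at all times, and |F| ≤ ηD. Such a block stays within O(η) of its starting height.

The rounding of the levels, the initial step and the appended moves contribute O(1/E) = O(η). Now match the climb with the rising parts of f_i, and the blocks of z with the loops of f_i. Let f_i wait during all other blocks. This shows that the Fréchet distance to f_i is O(η), with a constant that depends only on f, g and ε. We fix η so that the distance is less than ε/8. By Step 1, the algorithm's answer for the planted pair reveals i.

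*Step 4: recovering a witness.* For each q = 1, …, b + 1, sample a set containing each z independently with probability 2^(−q). For each sign σ and each of the b bit positions, divide the sample into Z₀ and Z₁ according to that bit of z, and run the algorithm on the resulting collection. Taking entrywise majorities over O(log n) repetitions makes all required answers correct with probability 1 − o(1).

For every (q, σ) and every (x, y), the b answers spell a candidate z. We test the assignment (x, y, z) against the formula, so an unsatisfiable formula is never accepted.

Suppose that some (x, y) has w ≥ 1 witnesses. For one q we have 1/4 < w2^(−q) ≤ 1/2. The sample for this q contains exactly one witness with probability at least

$$w2^{-q}(1-w2^{-q})\ge 3/16.$$

For one of the two signs, Step 3 then shows that the candidate is this witness. A constant number of repetitions raises the success probability above 2/3.

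There are poly(n) calls to the algorithm and m² poly(n) candidates. Lemma 3 gives the stated time. □

## 6. SMOOTH CURVES ARE CHEAPER

The curves in Section 5 contain many small oscillations, so their variation is far larger than their height. We now show that this is what makes them expensive. Let MM(m, d) be the time needed to multiply an m × d matrix by a d × m matrix, for entries of O(log m) bits.

THEOREM 3. *Let m^(−O(1)) ≤ ε ≤ 1. In time*

$$\varepsilon^{-1}\,\mathrm{MM}(m,\lceil\varepsilon r\rceil)\,\log^{O(1)}m$$

*one can compute all V_ij and, for every pair, a piecewise linear function ĉ_ij with O(ε⁻¹ log² m) pieces. With probability at least 1 − m⁻², all pairs satisfy ‖ĉ_ij − c_ij‖ ≤ εV_ij.*

PROOF. Pad U with zero columns so that their number is 2^ℓ ≤ 2r, with ℓ ≥ 1. Put B = ⌈(2ℓ + 4)/ε⌉. For a fixed pair and a set I of dimensions, call Σ_(l∈I) u_il u_jl the *sum* of I, and Σ_(l∈I) |u_il u_jl| its *mass*. Write V for V_ij.

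At each of the ℓ + 1 levels of dyadic intervals, assign the intervals independently and uniformly to B buckets. Compute the sum and the mass of every bucket for all pairs at once. The buckets of one level partition the dimensions, and they can be cut into at most 2B pieces of size at most ⌈εr⌉. So this takes O(B) matrix products of the stated size. The top level yields V exactly. Repeat everything ⌈5 log₂ m⌉ + 2 times.

To estimate the sum and mass of a dyadic interval for a pair, choose the repetition in which its bucket has the least mass, and report the sum and mass of that bucket. In one repetition, the other intervals in the bucket have expected mass at most V/B. By Markov's inequality, their mass exceeds 2V/B with probability at most 1/2.

There are at most 4m³ combinations of a pair and an interval. With probability at least 1 − m⁻², therefore, all estimated sums and masses are within 2V/B of the truth. Masses are never underestimated. Assume this event.

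For each pair, start from the full interval, and halve every interval of length greater than one whose estimated mass exceeds 4V/B. Such an interval has true mass greater than 2V/B, so fewer than B/2 are halved on each level. We obtain a partition into O(ℓB) intervals, each of which is a singleton or has mass at most 4V/B.

Every prefix is a union of at most ℓ dyadic intervals. We can therefore estimate the curve at the endpoints of the partition with error at most 2ℓV/B. Let ĉ_ij interpolate these estimates. Interpolation adds no error on a singleton, and at most 4V/B on any other interval. The total error is at most (2ℓ + 4)V/B ≤ εV. This last stage takes time ε⁻¹ log^(O(1)) m per pair. □

Together with the lower bounds, this determines the exponent over a range of parameters.

COROLLARY 1. *Fix 0 < λ ≤ κ ≤ 1 with κ − λ ≤ 0.32. On collections with r ≤ m^κ, each of the following tasks can be done in time m^(2+λ+o(1)):*

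*(a) computing TN, or TS with a fixed threshold in (0, 1), with tolerance m^(−λ);*

*(b) ε-separating fixed shapes f and g among the pairs of smoothness at least m^(−λ), where ε > 0 is fixed, f(1)g(1) ≥ 0 and dist(f, g) > 6ε.*

*The exponent 2 + λ cannot be lowered in (a) under (H1), nor in (b) under (H2).*

PROOF. By [13], MM(m, d) = m^(2+o(1)) for d = O(m^0.32). For (a), apply Theorem 3 with accuracy m^(−λ)/2. Then evaluate the test using the extremes of ĉ_ij and the exact value of V_ij.

For (b), use accuracy εm^(−λ)/2. Since ‖c_ij‖ ≥ s_ij V_ij/2, the error on the pairs in question is at most ε‖c_ij‖. By (1), the shapes of ĉ_ij and c_ij are within 2ε of each other. Accept if the shape of ĉ_ij is within 3ε of f. This is correct because dist(f, g) > 6ε. As f is fixed, the comparison takes time linear in the number of pieces [4].

For the lower bounds, apply Theorems 1 and 2 with λ in place of κ. Their collections have r ≤ m^λ ≤ m^κ. The tolerance 1/r allowed in Theorem 1 is then at least m^(−λ). Moreover, every planted pair has smoothness at least P/(P + k) ≥ 1/r ≥ m^(−λ). □

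## 7. CONCLUSIONS AND OUTLOOK

Under (H1), the O(rm²) bound for TN and TS admits no polynomial improvement. Under (H2), changing the test does not help: two fixed shapes can be separated polynomially faster only if the sign of one LSI score already separates them.

There is also a positive conclusion. By Theorem 3, TS with any constant tolerance costs only a polylogarithmic factor more than one LSI expansion matrix. Pairs whose estimate falls near the threshold can then be settled exactly in O(r) time each.

Our hard collections are dense and artificial, and the lower bounds concern the worst case. It remains open whether the same bounds hold for collections with short documents, and whether Theorem 2 can be derived from (H1) alone.
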